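# Cluster sets of a doubly regularized gradient-projection method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Huang's method for constrained convex minimization has two vanishing parameters, a hybrid steepest descent weight $s_n$ and a Tikhonov weight $\lambda_n$. Their convergence theorem requires $\lambda_n=o(s_n)$. We determine what the method does when neither parameter dominates. Suppose that the problem is consistent, the gradient is Lipschitzian, the steering operator is Lipschitzian and strongly monotone, and $\sum(s_n+\lambda_n)=\infty$. Then the iterates are relatively compact in norm, and their cluster set is described exactly by a control system on the solution set. Its $\varepsilon$-entropy is $O(\varepsilon^{-2})$, whatever the dimension. The exponent $2$ is best possible: an example with nonincreasing parameters and $\lambda_n=O(s_n)$ attains the bound up to a logarithmic factor. When the solution set is affine, the best exponent is $2/3$.

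**MSC:** 47J25; 65K10; 41A46; 93B03

**Keywords:** constrained convex minimization; hybrid steepest descent; Tikhonov regularization; cluster set; metric entropy

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\operatorname{Proj}_C$ is the metric projection onto $C$. The following notions are used.

- $F:H\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone if $\|Fx-Fy\|\le k\|x-y\|$ and $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$, where $k,\eta>0$.
- The *cluster set* of a sequence is the set of norm limits of its subsequences.
- The *$\varepsilon$-entropy* $\mathcal H_\varepsilon(A)$ of a set $A$ is the logarithm of the least cardinality of an $\varepsilon$-net of $A$ contained in $A$. For bounded sets in finite dimensions it is $O(\log(1/\varepsilon))$.

We study the problem
$$\min_{x\in C}f(x),\tag{1.1}$$
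where $f:H\to\mathbb R$ is convex, $\nabla f$ is $L$-Lipschitzian with $L>0$, and the solution set $S$ is nonempty. Gradient-projection iterates may converge weakly without converging in norm [2, 3], so they need not be relatively compact. There are two standard remedies. Tikhonov regularization selects the minimum-norm solution $x_{\min}$ [2]. Yamada's hybrid steepest descent method [4] uses an operator $F$ as above and selects the unique $x^*\in S$ with
$$\langle Fx^*,z-x^*\rangle\ge0,\quad\forall z\in S.$$

Tian and Huang [1] used both at once. For $0<\gamma<2/L$, $\mu>0$ and $x_0\in C$, their scheme is
$$x_{n+1}=\operatorname{Proj}_C(I-s_n\mu F)T_{\lambda_n}x_n,\tag{1.2}$$
where $T_{\lambda_n}$ is defined by
$$\operatorname{Proj}_C\big(I-\gamma(\nabla f+\lambda_nI)\big)=(1-\theta_n)I+\theta_nT_{\lambda_n},\qquad\theta_n=\frac{2+\gamma(L+\lambda_n)}4.$$
We take $F$ to be defined on all of $H$, because $T_{\lambda_n}$ need not map $C$ into itself.

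**Theorem 1.1** [1] *Let $0<\mu<2\eta/k^2$ and $s_n\in(0,1)$. Suppose that*

(i) *$s_n\to0$ and $\sum s_n=\infty$;*

(ii) *$\sum|s_{n+1}-s_n|<\infty$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$;*

(iii) *$\lambda_n=o(s_n)$.*

*Then the sequence* (1.2) *converges in norm to $x^*$.*

The two regularizations pull towards different solutions, and (iii) decides the contest in advance. What remains of strong convergence without (iii), and how large can the cluster set become?

Work on methods with several parameters mostly seeks conditions for convergence to one point; see [5, 6] and, recently, [7]. Cominetti, Peypouquet and Sorin [8] showed that a single irregular Tikhonov parameter can prevent convergence of a monotone flow. In finite dimensions, limit sets of small-step recursions are studied through differential inclusions [9]. In control theory, compactness of reachable sets of bilinear systems goes back to Ball, Marsden and Slemrod [10]. Shirikyan [11] estimated the entropy of reachable sets through the primitives of the controls, and our general upper bound uses this idea. We know of no earlier compactness theorem or entropy estimate for (1.2) with unrelated parameters.

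In this paper we assume, besides the hypotheses above on $f$, $F$, $\gamma$ and $\mu>0$, only that
$$s_n>0,\qquad\lambda_n\ge0,\qquad s_n+\lambda_n\to0,\qquad\sum(s_n+\lambda_n)=\infty.\tag{1.3}$$
We prove that the iterates are relatively compact, identify their cluster set, and bound its entropy by a multiple of $\varepsilon^{-2}$ (Theorem 3.3). One might expect the cluster points to lie on an arc from $x^*$ to $x_{\min}$. In fact the exponent $2$ is attained, even when $F$ is a translate of the identity and (iii) is merely weakened to $\lambda_n=O(s_n)$ (Theorem 3.7). For affine solution sets the exact exponent is $2/3$ (Theorem 4.1). In both cases the upper and lower bounds differ by a power of $\log(1/\varepsilon)$, and we do not close this gap.

## 2 Preliminaries

This section collects the known facts that we use. For a closed convex set $D$ and $z\in D$, the normal cone is $N_D(z)=\{\nu:\langle\nu,y-z\rangle\le0\ \forall y\in D\}$.

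**Lemma 2.1** [12] *Let $V=\operatorname{Proj}_C(I-\gamma\nabla f)$.*

(i) *$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge L^{-1}\|\nabla f(x)-\nabla f(y)\|^2$ for all $x,y\in H$.*

(ii) *$V$ is nonexpansive and its fixed point set is $S$. If $y_n$ converges weakly to $y$ and $\|y_n-Vy_n\|\to0$, then $y\in S$.*

**Lemma 2.2** [13, Chapter III] *Let $A_0,A_1:H\to H$ be Lipschitzian, let $D$ be closed and convex, and let $u$ be a bounded measurable real function. For each initial value in $D$, the inclusion*
$$\dot z\in A_0z+u(t)A_1z-N_D(z)$$
*has a unique locally absolutely continuous forward solution. It satisfies $\|\dot z\|\le\|A_0z+uA_1z\|$ almost everywhere.*

**Lemma 2.3** [14] *Every set of $1$-Lipschitzian real functions on $[0,l]$ that vanish at $0$ has $\delta$-entropy at most $c\,l/\delta$ in the uniform norm, where $c$ is absolute.*

The next two standard facts follow from Hoeffding's inequality, by a greedy choice and by a random choice of signs, respectively.

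**Lemma 2.4** (i) *There are at least $e^{N/8}$ subsets of $\{1,\dots,N\}$ whose pairwise symmetric differences have at least $N/4$ elements.*

(ii) *There are $\lfloor e^{d/400}\rfloor$ unit vectors in $\mathbb R^d$ whose pairwise inner products are at most $1/10$.*

Our notation is as follows:

- $\to$ denotes norm convergence and $\rightharpoonup$ weak convergence;
- $K$ denotes constants depending only on $\eta$ and $k$;
- $M$ denotes constants that may also depend on the other fixed data.

## 3 Main results

Put
$$m=\min\{\eta,1\},\qquad R=\|x^*\|+\|Fx^*\|,\qquad G_c=(1-c)F+cI\quad(0\le c\le1).$$
Each $G_c$ is $m$-strongly monotone. For $b\in[0,1]$, let $\mathcal U_b$ be the set of measurable functions $u:(-\infty,0]\to[0,b]$. It is compact in the weak* topology of $L^\infty$, which is induced on it by the norm
$$|u|_*=\sup_{t\le0}\Big|\int_{-\infty}^te^{m\tau}u(\tau)\,d\tau\Big|.$$
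Consider the following control system on the solution set:
$$\dot z(t)\in-G_{u(t)}z(t)-N_S(z(t)).\tag{3.1}$$
Part (c) of the next proposition is a square-root estimate of the kind known for sweeping processes [15].

**Proposition 3.1** *The system* (3.1) *has the following properties:*

(a) *over a time interval of length $t$, the distance between two solutions with the same control is multiplied by at most $e^{-mt}$;*

(b) *for each $u\in\mathcal U_1$ there is exactly one bounded solution $z_u$ on $(-\infty,0]$, and $\|z_u-x^*\|\le R/m$, $\|\dot z_u\|\le KR$;*

(c) *the map $\Phi(u)=z_u(0)$ satisfies $\|\Phi(u)-\Phi(u')\|^2\le KR^2|u-u'|_*$.*

*Proof* (a) This follows from the monotonicity of $N_S$ and the strong monotonicity of $G_c$.

(b) Every solution satisfies
$$\tfrac12\tfrac d{dt}\|z-x^*\|^2\le-m\|z-x^*\|^2+R\|z-x^*\|.$$
So the solution starting from $x^*$ at time $-j$ stays within $R/m$ of $x^*$. By (a), these solutions converge locally uniformly to a solution as $j\to\infty$, and any two bounded solutions coincide. Lemma 2.2 bounds the derivative.

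(c) Let $\Delta=z_u-z_{u'}$ and $\psi=\langle z_{u'}-Fz_{u'},\Delta\rangle$. By (b), $\psi$ is Lipschitzian and $|\psi|+|\dot\psi|\le KR^2$. Monotonicity gives
$$\tfrac12\tfrac d{dt}\|\Delta\|^2\le-m\|\Delta\|^2-(u-u')\psi.$$
With $W(t)=\int_{-\infty}^te^{m\tau}(u-u')\,d\tau$, an integration by parts yields
$$\|\Delta(0)\|^2\le-2\int_{-\infty}^0e^{mt}\psi\,\dot W\,dt\le KR^2\sup|W|.\qquad\square$$

Thus $\Omega_b=\Phi(\mathcal U_b)$ is compact, and $\Omega_0=\{x^*\}$. A time shift shows that a solution which starts in $\Omega_b$, with a control taking values in $[0,b]$, stays in $\Omega_b$.

We now attach a control to the scheme (1.2). Set
$$\kappa=\frac{4\gamma}{2+\gamma L},\qquad h_n=\mu s_n+\kappa\lambda_n,\qquad u_n=\frac{\kappa\lambda_n}{h_n},\qquad t_n=\sum_{j<n}h_j.$$
Let $\bar u=u_n$ on $[t_n,t_{n+1})$ and $\bar u=0$ on $(-\infty,0)$. The history at step $n$ is $u^n=\bar u(t_n+\cdot)\in\mathcal U_1$. Let $\mathcal W$ be the set of weak* limits of subsequences of $\{u^n\}$. It depends only on the parameters.

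The residual term in the next estimate is available because $\theta_n$ exceeds the averagedness constant of $V$ found by Ogura and Yamada; see [16, 17].

**Proposition 3.2** *Assume* (1.3). *Let $e_n=x_n-T_{\lambda_n}x_n$ and $c_0=\gamma L(2-\gamma L)/16$. Then $\{x_n\}$ is bounded. For $z$ in any fixed bounded subset of $S$,*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2h_n\langle G_{u_n}x_n,x_n-z\rangle-c_0\|e_n\|^2+Mh_n^2.\tag{3.2}$$

*Proof* Drop the index $n$. Let $w=x-e$ and
$$y=x-\theta e=\operatorname{Proj}_C(x-\gamma\nabla f(x)-\gamma\lambda x).$$
Since $\langle\nabla f(z),y-z\rangle\ge0$, the projection inequality and Lemma 2.1(i) give
$$
\begin{aligned}
\theta\langle e,y-z\rangle&\ge\gamma\langle\nabla f(x)-\nabla f(z),y-z\rangle+\gamma\lambda\langle x,y-z\rangle\\
&\ge-\tfrac{\gamma L}4\theta^2\|e\|^2+\gamma\lambda\langle x,y-z\rangle.
\end{aligned}
$$
We have $2\theta(1-\gamma L/4)-1\ge2c_0$, and therefore
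$$\|w-z\|^2\le\|x-z\|^2-\frac{2\gamma\lambda}\theta\langle x,x-z\rangle+2\gamma\lambda\langle x,e\rangle-2c_0\|e\|^2.$$
The outer step satisfies
$$\|x_{n+1}-z\|^2\le\|w-z\|^2-2\mu s\langle Fw,w-z\rangle+\mu^2s^2\|Fw\|^2.$$
Furthermore, $\|w\|\le M(1+\|x\|)$, $|\gamma/\theta-\kappa|\le M\lambda$, and
$$|\langle Fw,w-z\rangle-\langle Fx,x-z\rangle|\le M(1+\|x\|)\|e\|.$$
Young's inequality now gives (3.2) with $Mh_n^2(1+\|x_n\|^2)$ as its last term.

Taking $z=x^*$ and using strong monotonicity, we obtain, for large $n$,
$$\|x_{n+1}-x^*\|^2\le(1-mh_n/2)\|x_n-x^*\|^2+Mh_n.$$
Hence $\{x_n\}$ is bounded, and (3.2) follows. $\square$

**Theorem 3.3** *Assume* (1.3), *and let $\Lambda$ be the cluster set of the sequence* (1.2). *Then $\{x_n\}$ is relatively compact in norm, and*
$$\Lambda=\Phi(\mathcal W)\subset\Omega_b\subset S,\qquad\text{where }b=\limsup_{n\to\infty}u_n.$$
*In particular, $\Lambda$ does not depend on $x_0$. Moreover,*
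$$\mathcal H_\varepsilon(\Lambda)\le K(R/\varepsilon)^2,\quad\forall\varepsilon>0.\tag{3.3}$$

*Proof* We claim that
$$n_i\to\infty,\quad|u^{n_i}-u|_*\to0\quad\Longrightarrow\quad x_{n_i}\to\Phi(u).\tag{3.4}$$
It suffices to prove this along a further subsequence. For $t\le0$, put $X_i(t)=x_n$ if $t_{n_i}+t\in[t_n,t_{n+1})$, and $X_i(t)=x_0$ if $t_{n_i}+t<0$.

First we show that, along a subsequence,
$$X_i(t)\rightharpoonup X(t)\in S\quad\text{for almost every }t\le0.\tag{3.5}$$
Fix $T>0$. Summing (3.2) over the indices $n$ that correspond to $[-T,0]$ gives $\sum\|e_n\|^2\le M(1+T)$. On these indices, $h_n$ and $\lambda_n$ tend to zero uniformly as $i\to\infty$. Since $\|x_n-Vx_n\|\le\theta_n\|e_n\|+\gamma\lambda_n\|x_n\|$, it follows that
$$\int_{-T}^0\|X_i-VX_i\|^2\,dt\to0.$$
We may therefore assume that $X_i(t)-VX_i(t)\to0$ for almost every $t\le0$. For such $t$, Lemma 2.1(ii) places every weak cluster point of $\{X_i(t)\}$ in the separable set $S_0=S\cap\overline{\operatorname{span}}\{x_n\}$.

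For fixed $y\in S_0$, (3.2) gives $\|x_{n+1}-y\|^2\le\|x_n-y\|^2+Mh_n$. So the functions $\|X_i(\cdot)-y\|^2$ have uniformly bounded variation on bounded intervals. By Helly's theorem and a diagonal argument, we may assume that they converge pointwise for every $y$ in a countable dense subset of $S_0$.

Then $\langle X_i(t),y-y'\rangle$ converges for all $y,y'$ in that subset. Two weak cluster points $w,w'\in S_0$ of $\{X_i(t)\}$ must therefore satisfy $w-w'\perp S_0-S_0$, so $w=w'$. This proves (3.5).

Next we compare the iterates with the Lipschitzian curve $z=z_u$. Fix $i$ and put
$$a_n=\|x_n-z(t_n-t_{n_i})\|^2,\qquad I_n=[t_n-t_{n_i},t_{n+1}-t_{n_i}),$$
$$\psi_i(t)=\big\langle\dot z(t)+G_{u^{n_i}(t)}z(t),\,X_i(t)-z(t)\big\rangle.$$
The functions $\psi_i$ are uniformly bounded. For $n<n_i$, apply (3.2) at the point $z(t_{n+1}-t_{n_i})$, and then use strong monotonicity:
$$
\begin{aligned}
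a_{n+1}&\le a_n-2\int_{I_n}\langle\dot z+G_{u_n}x_n,x_n-z\rangle\,dt+Mh_n^2\\
&\le e^{-2mh_n}a_n-2\int_{I_n}\psi_i\,dt+Mh_n^2.
\end{aligned}
$$
Multiplying by $e^{2m(t_{n+1}-t_{n_i})}$ and summing, we get
$$\|x_{n_i}-\Phi(u)\|^2\le Me^{-2mt_{n_i}}-2\int_{-t_{n_i}}^0e^{2mt}\psi_i\,dt+M\sum_{n<n_i}h_n\int_{I_n}e^{2mt}\,dt.$$
The first and last terms tend to zero by (1.3). For the middle term, write
$$\psi_i=\langle\dot z+G_uz,X_i-z\rangle+(u^{n_i}-u)\langle z-Fz,X_i-z\rangle.$$
By (3.5) and (3.1), the first summand has a nonnegative limit almost everywhere. By dominated convergence, $e^{2mt}\langle z-Fz,X_i-z\rangle$ converges in $L^1(-\infty,0)$. Since $u^{n_i}-u\to0$ weak*, the contribution of the second summand tends to zero. This proves (3.4).

As $\mathcal U_1$ is compact, (3.4) gives both the relative compactness and the identity $\Lambda=\Phi(\mathcal W)$. Clearly $\mathcal W\subset\mathcal U_b$.

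Finally, regard $\int_{-\infty}^te^{m\tau}u\,d\tau$ as a function of $e^{mt}/m\in[0,1/m]$. It is $1$-Lipschitzian and vanishes at $0$. By Lemma 2.3, $\mathcal W$ has $\delta$-entropy at most $K/\delta$ for $|\cdot|_*$. Proposition 3.1(c) then gives (3.3). $\square$

A convergence criterion follows. For $z\in S$, let
$$J(z)=\{c\in[0,1]:-G_cz\in N_S(z)\}.$$
This is a closed interval, possibly empty.

**Corollary 3.4** *Assume* (1.3), *and let $z\in S$. Then $x_n\to z$ if and only if $J(z)\ne\emptyset$ and*
$$\lim_{t\to\infty}\operatorname{dist}\Big(\frac1T\int_t^{t+T}\bar u,\ J(z)\Big)=0\quad\text{for every }T>0.$$

*Proof* Since $h_n\to0$, the set $\mathcal W$ is invariant under $u\mapsto u(\cdot-a)$ for $a\ge0$. Also $\Phi(u(\cdot-a))=z_u(-a)$. Hence $x_n\to z$ exactly when $z_u\equiv z$ for all $u\in\mathcal W$. This means that every $u\in\mathcal W$ takes its values in $J(z)$ almost everywhere. Compactness of $\mathcal U_1$ and Lebesgue's differentiation theorem turn this into the stated condition. $\square$

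For example, if $\lambda_n/s_n\to c<\infty$, then the iterates converge to the solution of the variational inequality on $S$ for $\mu F+\kappa cI$. The case $c=0$ is Theorem 1.1 without condition (ii). At the other extreme, a single choice of monotone parameters fills $\Omega_b$ for every problem.

**Theorem 3.5** *Let $0<b\le1$. There are positive nonincreasing sequences $\{s_n\}\subset(0,1)$ and $\{\lambda_n\}$, depending only on $b$, $\mu$ and $\kappa$, which satisfy* (1.3), *$\sum s_n=\infty$ and $u_n<b$, and for which $\Lambda=\Omega_b$.*

*Proof* Consider all step functions on intervals $[-T,0]$, $T\in\mathbb N$, with rational breakpoints and rational values in $(0,b)$. List them so that each occurs infinitely often, and concatenate them to form $\bar u$.

Divide each constant piece, of value $c$ say, into equal steps of length $h$. On these steps put $s_n=(1-c)h/\mu$ and $\lambda_n=ch/\kappa$. Choose $h$ so small that both numbers are less than $1$ and at most half their values on the preceding piece.

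These sequences have the required properties. Every $u\in\mathcal U_b$ is approximated arbitrarily well by histories taken at the ends of listed functions. So $\mathcal W=\mathcal U_b$, and Theorem 3.3 applies. $\square$

We turn to the sharpness of (3.3). We construct a convex set that works as an addressable memory. The scalar control moves a planar variable $y$. Through the faces of the set, $y$ moves an address $p\in\mathbb R^d$. The address then writes into any one of exponentially many coordinates $w_j$.

**Lemma 3.6** *Let $d\ge1$, $N=\lfloor e^{d/400}\rfloor$ and $E_d=\mathbb R^2\times\mathbb R^d\times\mathbb R^N$. There is a closed convex set $D_d\subset E_d$ containing $0$ such that the system*
$$\dot z\in\big((1,a(t)),0,0\big)-z-N_{D_d}(z),\qquad0\le a(t)\le1,\tag{3.6}$$
*has the following property. From its rest point for $a=0$, one can reach at least $e^{N/8}$ points whose mutual distances are at least $10^{-9}N^{-1/2}d^{-3}$.*

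*Proof* Put
$$r=\frac{10^{-7}}{Nd^3},\qquad\sigma=\frac r{40\sqrt d},\qquad\rho=\frac\sigma8,\qquad\xi=\frac1{80d^2},\qquad\beta=\frac{\rho\xi}r.$$
Then
$$\beta\sigma=\frac r{1024000\,d^3}\ge8Nr^2.\tag{3.7}$$
For $0\le i\le2d$, let $g_i=(1,i/(2d))$ and $\nu_i=g_i/\|g_i\|$. The angle between two of these vectors lies in $[1/(4d),\pi/4]$, so
$$0\le\langle\nu_i,\nu_l\rangle\le1-2\xi\quad(i\ne l).\tag{3.8}$$
Let $v_1,\dots,v_{2d}$ be the coordinate vectors of $\mathbb R^d$ and their negatives. Let $q_1,\dots,q_N$ be the vectors of Lemma 2.4(ii). Write $\rho_i(p)=\rho(1-\xi)+\beta\langle v_i,p\rangle$. Define $D_d$ as the set of all $z=(y,p,w)$ such that
$$\|y\|\le\rho,\qquad\|p\|\le r,\qquad\langle\nu_i,y\rangle\le\rho_i(p)\quad(1\le i\le2d),$$
$$\langle q_j,p\rangle\le\tfrac34r+w_j\quad(1\le j\le N).\tag{3.9}$$
For $\|p\|\le r$ we have $\rho(1-2\xi)\le\rho_i(p)\le\rho$. By (3.8), the point $(\rho\nu_0,0,0)$ belongs to $D_d$. It is the rest point for $a=0$, and all trajectories below start there.

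*The memory coordinates.* Increasing $w_j$ never leads out of $D_d$. Neither does a small decrease, if the $j$th inequality in (3.9) is strict. Hence, almost everywhere,
$$\dot w_j\ge-w_j,\quad\text{with equality when the $j$th inequality in (3.9) is strict.}\tag{3.10}$$
That inequality is strict whenever $w_j>r/4$. So $0\le w_j\le r/4$ at all times.

*Steering the address.* Call $(p',w')$ a *target* if it satisfies (3.9), $\|p'\|\le r$ and $w'\in[0,r/4]^N$. For a target and $1\le i\le2d$, the point
$$\zeta=(\rho_i(p')\nu_i,\,p',\,w')$$
lies in $D_d$ by (3.8), and $\|\zeta\|^2\le2Nr^2$. For $z\in D_d$ we have
$$\langle\nu_i,y\rangle-\rho_i(p')\le\beta\langle v_i,p-p'\rangle,\qquad-2\langle z,z-\zeta\rangle\le\tfrac12\|\zeta\|^2\le\beta\sigma.$$
Therefore, under the constant control $a=i/(2d)$,
$$\frac d{dt}\|z-\zeta\|^2\le2\|g_i\|\beta\langle v_i,p-p'\rangle+\beta\sigma.\tag{3.11}$$

A *phase* consists in holding such a control for time $\sigma/(8\beta)$. During a phase, $p$ moves by at most $\sigma$. To see this, apply (3.11) with the initial value of $(p,w)$ as the target. Initially $\|z-\zeta\|^2\le4\rho^2=\sigma^2/16$. As long as $\|z-\zeta\|\le\sigma$, the right side of (3.11) is at most $4\beta\sigma$. So $\|z-\zeta\|^2\le\sigma^2/16+\sigma^2/2<\sigma^2$ throughout the phase.

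Now fix any target and put $\mathcal E=\|p-p'\|^2+\|w-w'\|^2$, so that
$$\mathcal E\le\|z-\zeta\|^2\le\mathcal E+\sigma^2/16.$$
If $\|p-p'\|>r/20$, choose $i$ with $\langle v_i,p-p'\rangle\le-2\sigma$ and run one phase with this $i$. Throughout the phase $\langle v_i,p-p'\rangle\le-\sigma$, so the right side of (3.11) is at most $-\beta\sigma$. Consequently $\mathcal E$ never exceeds its initial value by more than $\sigma^2/16$, and it ends at least $\sigma^2/16$ below that value.

Repeat such phases until $\|p-p'\|\le r/20$, and call the whole procedure a *move*. If $\mathcal E\le r^2$ at its start, a move has at most $16r^2/\sigma^2$ phases. By (3.7), it lasts at most $2r^2/(\beta\sigma)\le1/(4N)$.

*Writing a subset.* Let $J\subset\{1,\dots,N\}$. For each $j\in J$ in turn, make four moves, with
$$p'=\tfrac r2q_j,\quad rq_j,\quad\tfrac r2q_j,\quad0.$$
In each move, $w'$ is the value of $w$ at the start of the move, except that $w'_j=r/4$ in the second move. All these pairs are targets.

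At the start of each move,
$$\mathcal E\le(11r/20)^2+(r/4)^2=0.365\,r^2.$$
So $\|p-p'\|<0.64\,r$ during the move, and $\langle q_l,p\rangle<0.74\,r$ for every $l\ne j$. Thus only the $j$th inequality in (3.9) can become an equality. At the end of the second move $\langle q_j,p\rangle\ge19r/20$, which forces $w_j\ge r/5$.

The total time is at most $1$. By (3.10), the final state has $w_j\ge r/(5e)$ for $j\in J$ and $w_j=0$ for $j\notin J$. The subsets of Lemma 2.4(i) therefore give final states at mutual distances at least $r\sqrt N/(10e)\ge10^{-9}N^{-1/2}d^{-3}$. $\square$

**Theorem 3.7** *Fix $L,\mu,c>0$ and $0<\gamma<2/L$. In $H=\ell^2$ there are a nonempty closed convex set $S$ and a point $x^\circ$ with the following property. For*
$$C=H,\qquad f=\tfrac L2\operatorname{dist}(\cdot,S)^2,\qquad Fx=x-x^\circ,$$
*there are nonincreasing parameters satisfying conditions* (i) *and* (ii) *of Theorem 1.1 and $0<\lambda_n\le cs_n$, such that*
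$$\mathcal H_\varepsilon(\Lambda)\ge c_1\,\varepsilon^{-2}\big(\log(1/\varepsilon)\big)^{-8}$$
*for some $c_1>0$, all small $\varepsilon$ and every $x_0$. Hence the exponent in* (3.3) *cannot be lowered.*

*Proof* Choose $b\in(0,1)$ with $\mu b/(\kappa(1-b))\le c$, and take the parameters of Theorem 3.5. Then $\lambda_n\le cs_n$ and $\Lambda=\Omega_b$.

Identify $H$ with the Hilbert sum $\bigoplus_{d\ge1}E_d$. Define
$$D=\{z\in H:d\,z_d\in D_d\text{ for all }d\},$$
$$\mathbf g=\big(d^{-1}((1,0),0,0)\big)_d,\qquad\mathbf g'=\big(d^{-1}((0,1),0,0)\big)_d.$$
Put $x^\circ=-\mathbf g'/b$ and $S=D+x^\circ-\mathbf g$. After translating $S$ back to $D$ and writing $u=ba$, the system (3.1) becomes
$$\dot z\in\mathbf g+a\mathbf g'-z-N_D(z),\qquad0\le a\le1.$$
Each rescaled component $d\,z_d$ solves (3.6).

Fix $d$. Use $a=0$ in the remote past, followed by the controls of Lemma 3.6. This produces at least $e^{N_d/8}$ points of $\Omega_b$ at mutual distances at least
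$$\varepsilon_d=10^{-9}N_d^{-1/2}d^{-4},\qquad N_d=\lfloor e^{d/400}\rfloor.$$
Given a small $\varepsilon$, take the largest $d$ with $\varepsilon_d>2\varepsilon$. Then $\mathcal H_\varepsilon(\Lambda)\ge N_d/8$. The ratios $\varepsilon_d/\varepsilon_{d+1}$ are bounded and $d=O(\log(1/\varepsilon))$, so the estimate follows. $\square$

## 4 Application

The split feasibility problem of Censor and Elfving [18] asks for a point $x$ with
$$x\in C\quad\text{and}\quad Bx\in Q.\tag{4.1}$$
Here $B\ne0$ is a bounded linear operator from $H$ to another Hilbert space, and $Q$ is closed and convex. When (4.1) is consistent, it is problem (1.1) with
$$f(x)=\tfrac12\|Bx-\operatorname{Proj}_QBx\|^2,\qquad L=\|B\|^2.$$
So Theorem 3.3 and Corollary 3.4 apply to the algorithm proposed for it in [1]. The example of Theorem 3.7 with $L=1$ has this form, with $B=I$ and $Q=S$.

If $C$ and $Q$ are affine, as for a linear equation, then $S$ is affine. In that case the cluster set is much smaller.

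**Theorem 4.1** *Assume* (1.3).

(a) *If $S$ is affine, then $\mathcal H_\varepsilon(\Lambda)\le M\varepsilon^{-2/3}$ for all $\varepsilon>0$, where $M$ depends only on $\eta$, $k$ and $R$.*

(b) *For $C=Q=H=\ell^2$ and $B=I$, there are a $\frac32$-Lipschitzian, $\frac12$-strongly monotone operator $F$ and nonincreasing parameters such that*
$$\mathcal H_\varepsilon(\Lambda)\ge c_1\big(\varepsilon\log(1/\varepsilon)\big)^{-2/3}$$
*for some $c_1>0$ and all small $\varepsilon$.*

The proof of (a) uses the half order that random sampling gains in the numerical solution of differential equations; see [19].

*Proof* (a) Let $\Pi$ be the orthogonal projection onto $S-S$. Then (3.1) reads
$$\dot z=A_0z+uA_1z,\qquad A_0=-\Pi F,\quad A_1=\Pi(F-I).$$
Compose $A_0$ and $A_1$ with the projection onto the ball with center $x^*$ and radius $R/m$. They become bounded and Lipschitzian on $H$, and trajectories in $\Omega_1$ do not change.

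For $z_0\in\Omega_1$, let $\mathcal R(z_0)\subset\Omega_1$ be the set of points reachable from $z_0$ in time exactly $1$. We first show that, for every $n\ge1$,
$$\mathcal R(z_0)\text{ has an }Mn^{-3/2}\text{-net of at most }2n4^n\text{ points.}\tag{4.2}$$

Let $h=1/n$. For a control $u$ on $[0,1]$, put
$$U(t)=\int_0^tu,\qquad U_j=h\lfloor U(jh)/h\rfloor,\qquad\alpha_j=(U_{j+1}-U_j)/h\in\{0,1\}.$$
The function $\phi_j(t)=U(jh+t)-U_j$ maps $[0,h]$ into $[0,2h]$. Let $\Gamma_j$ be the path in the $(t,y)$-plane that goes vertically from $(0,0)$ to the graph of $\phi_j$, follows that graph, and then goes vertically to $(h,\alpha_jh)$.

Let $\Psi_j(x)$ be the result of solving $dz=A_0z\,dt+A_1z\,dy$ along $\Gamma_j$, starting at $x$. The path has length at most $4h$, so $\Psi_j$ is $(1+Mh)$-Lipschitzian. Consecutive vertical segments cancel. Hence, if $z_{j+1}=\Psi_j(z_j)$, then $z(1)$ is obtained from $z_n$ by following the flow of $A_1$ for time $U(1)-U_n\in[0,h)$.

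Put $\pi_x(t,y)=x+tA_0x+yA_1x$ and
$$\omega_x=A_0(\pi_x)\,dt+A_1(\pi_x)\,dy.$$
Along $\Gamma_j$ the solution differs from $\pi_x$ by $O(h^2)$, so $\Psi_j(x)=x+\int_{\Gamma_j}\omega_x+O(h^3)$.

Cut $[0,h]\times[0,2h]$ into $2n^2$ squares of side $h^2$. The coefficients of $\omega_x$ are Lipschitzian, so its integral around any closed curve of length $O(h^2)$ is $O(h^4)$. The region under the graph of $\phi_j$ consists of a family $\mathcal F_j$ of whole squares and at most $n$ further pieces of perimeter $O(h^2)$. Let $\Gamma^\alpha$ be the path $(0,0)\to(h,0)\to(h,\alpha h)$. With boundaries oriented clockwise, we obtain
$$\Psi_j(x)=x+\int_{\Gamma^{\alpha_j}}\omega_x+\sum_{\Sigma\in\mathcal F_j}\int_{\partial\Sigma}\omega_x+O(h^3),\tag{4.3}$$
uniformly in $x$ and $u$.

Choose squares $\Sigma_0,\dots,\Sigma_{n-1}$ independently and uniformly at random. Let $\chi_j=1$ if $\Sigma_j\in\mathcal F_j$, and $\chi_j=0$ otherwise. Define $Z_0=z_0$ and
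$$Z_{j+1}=Z_j+\int_{\Gamma^{\alpha_j}}\omega_{Z_j}+2n^2\chi_j\int_{\partial\Sigma_j}\omega_{Z_j}.$$
By (4.3), the conditional mean of $Z_{j+1}$ given the earlier squares is $\Psi_j(Z_j)+O(h^3)$. Its conditional variance is $O(h^4)$. Therefore
$$\mathbb E\|Z_{j+1}-z_{j+1}\|^2\le(1+Mh)\,\mathbb E\|Z_j-z_j\|^2+Mh^4,$$
and so $\mathbb E\|Z_n-z_n\|^2\le Mh^3$.

Round $U(1)-U_n$ down to a multiple of $h^2$, and follow the flow of $A_1$ from $Z_n$ for that time. For each control, the resulting point is within $M_1h^{3/2}$ of $z(1)$ with probability at least $1/2$, for a suitable constant $M_1$. Once the squares are fixed, this point is determined by the bits $\alpha_j,\chi_j$ and the rounded time. It thus has at most $n4^n$ possible values.

Take finitely many points of $\mathcal R(z_0)$ at mutual distances greater than $2M_1h^{3/2}$, with one control for each. Some choice of the squares approximates at least half of them, necessarily by distinct values. So there are at most $2n4^n$ such points. A maximal such family is a net, which proves (4.2).

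Now let $q=e^{-m/2}$, and take an $(\varepsilon/q)$-net of $\Omega_1$. Every point of $\Omega_1$ is reached in time $1$ from a point of $\Omega_1$. By Proposition 3.1(a), it lies within $q\varepsilon$ of $\mathcal R(z_0)$ for some $z_0$ in the net. Applying (4.2) with accuracy $(1-q)\varepsilon$ gives
$$\mathcal H_\varepsilon(\Omega_1)\le\mathcal H_{\varepsilon/q}(\Omega_1)+M\varepsilon^{-2/3},\qquad\varepsilon<2R/m.$$
The entropy vanishes for $\varepsilon\ge2R/m$. Summing a geometric series and using $\mathcal H_{2\varepsilon}(\Lambda)\le\mathcal H_\varepsilon(\Omega_1)$ proves (a).

(b) Here $S=H$. Take the parameters of Theorem 3.5 with $b=1$, so that $\Lambda=\Omega_1$. We look for $F=I-g$ with $g$ $\frac12$-Lipschitzian. With $a=1-u$, the system is $\dot z=-z+ag(z)$, and $0$ is its rest point for $a=0$.

We first work in $\mathbb R^2\times\mathbb R^N$, with $z=(x,y,w)$. Let $\bar x=\operatorname{Proj}_{[0,1]}x$ and $q=y-\bar x^2/8$, and set
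$$g_N(z)=\big(1,\ x/4,\ \psi(x,q)/8\big),$$
where $\psi$ is chosen below. Trajectories from $0$ have $0\le x\le1$ and satisfy
$$\dot x=-x+a,\qquad\dot q=-q+x^2/8,\qquad\dot w=-w+a\psi/8.$$
Use $a=1$ until $x=1/2$. At that time $q$ has a value $q_0\in[0,1/64]$, which does not depend on $\psi$.

Divide $[q_0,q_0+1/128]$ into $N$ equal intervals. Let $\phi_j(q)$ be the distance from $q$ to the complement of the $j$th interval, and define
$$\psi_j(x,q)=\min\{(x-\tfrac12)_+,\ \phi_j(q)\}.$$
Then $\|\psi(x,q)-\psi(x',q')\|\le|x-x'|+|q-q'|$, so $g_N$ is $\frac12$-Lipschitzian.

For $J\subset\{1,\dots,N\}$, continue along the curve $x=\frac12+\sum_{j\in J}\phi_j(q)$ until $q=q_0+1/128$. On this curve $1/128\le\dot q\le1/8$. So the required control $a=x+\dot x$ lies in $[3/8,1]$, and the passage takes time at most $1$.

Along the way, $\psi_j=\phi_j(q)$ for $j\in J$, and $\psi_j=0$ for $j\notin J$. At the end, therefore, $w_j\ge c_2N^{-2}$ for $j\in J$, with $c_2>0$ absolute, and $w_j=0$ for $j\notin J$. Lemma 2.4(i) gives $e^{N/8}$ reachable points at mutual distances at least $c_2N^{-3/2}/2$.

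Finally, take the Hilbert sum of these spaces for $N=2^i$, $i\ge1$, and put $g(z)=\big(i^{-1}g_{2^i}(iz_i)\big)_i$. This map is well defined, since $\|g_N(0)\|=1$, and it is $\frac12$-Lipschitzian. For every $i$, the set $\Omega_1$ contains $e^{2^i/8}$ points at mutual distances at least $c_22^{-3i/2}/(2i)$. The estimate follows as in Theorem 3.7. $\square$
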